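# What the Joint Assignment Costs: Near-Optimal Streaming Lower Bounds for Matching Size and Ranker Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When purchases cannot be linked to recommendations, the largest number of hits that item counts allow a ranker is the size of a maximum matching between users and purchases. We ask how much memory it takes to estimate this number from a log of slates. For $n$ users and slates of length $k$, every randomized algorithm that makes $p$ passes with $S$ bits and achieves approximation factor $\alpha$ on all inputs has $pS\ge\min\{k/\alpha,\,n/\alpha^2\}/\mathrm{polylog}(n)$. This holds even when the counts are known and users arrive in random order. It is informative for long slates, with $k/\alpha$ above a polylogarithm of $n$. Together with a known algorithm, it determines the space needed to estimate maximum matching size in insertion-only graph streams. For $2\le\alpha\le\sqrt n$ and at most polylogarithmically many passes, that space is $n/\alpha^2$ up to polylogarithmic factors. The earlier lower bounds we know of for randomized algorithms in this model concern only factors below two. The proof rests on a new inequality for set intersection, which bounds the high-order differences of a protocol's acceptance probability.

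## I. Introduction

Suppose an evaluator has a merchant's item counts and a long log of recommendation lists, or slates. Xu, Wang and Zhou [1] show that the sharp bounds on a ranker comparison are then values of a transportation problem. They also test a cheaper *item-only* bound, which lets one user take credit for several purchases. With exact cohort-level counts, it was almost as tight on their data. This raises a question about evaluation at scale. Does some small summary of the log always come close to the joint assignment?

The simplest case is already a basic problem in graph streaming. Against a baseline that shows everyone the same slate, the sharp upper endpoint for Recall@$k$ is determined by a maximum matching size. Greedy matching estimates this size within a factor of two using $O(n\log n)$ bits. Assadi, Khanna and Li [2] achieve a factor $\alpha$ with $\tilde O(n/\alpha^2)$ bits, where tildes hide polylogarithmic factors. To our knowledge, no result excluded a randomized constant-factor estimate in one pass and polylogarithmic space.

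The usual method stops at two. If the edges are divided between two players, the sum of their separate matching sizes is a 2-approximation. We instead change the input one user at a time. One player holds that user's slate, and the other holds the rest of the log. There are $n$ such steps, so each must be hidden up to an advantage well below $1/n$. A single bit of communication already gives advantage of order $1/n$ in set disjointness. We reach the required accuracy by cancelling the first $\Theta(\log n)$ orders of the protocol's advantage.

The paper makes three contributions.

- We prove a memory lower bound for every approximation factor, slate length and number of passes (Theorem 2). For unrestricted graphs and polylogarithmically many passes, it matches the algorithm of [2] up to polylogarithmic factors (Corollary 1).
- For $k\le\sqrt n$, we show that the item-only bound has nearly the best worst-case factor available with polylogarithmic memory and passes. We also show that deciding a comparison with a constant margin needs $pS=\tilde\Omega(\min\{k,n\})$ (Corollary 2).
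- For a natural distribution on set-intersection instances, we bound the $t$-th difference of a protocol's acceptance probability by the $t$-th power of its communication per element, up to factors polynomial in $t$ and logarithmic terms (Theorem 1).

## II. Setting and a Seven-User Example

### A. A seven-user example

Seven users made seven purchases: three of a bestseller and one each of $a_1,a_2,a_3,a_4$. Ranker $B$ shows the bestseller to everyone, so it has exactly three hits. Ranker $A$ shows sold items to only four users. Omitting unsold items, consider two possible logs for those users:

$$\{a_1,a_4\},\ \{a_2,a_4\},\ \{a_3,a_4\},\ \{a_4\}
\qquad\text{and}\qquad
\{a_1,a_2,a_3,a_4\},\ \{a_4\},\ \{a_4\},\ \{a_4\}.$$

Each item appears equally often in the two logs, and the item-only bound gives $A$ four hits in both. The joint assignment gives four in the first and two in the second. Only the second log proves that $B$ is better.

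The logs differ in whether the rare items are spread across users or concentrated on a few. Our hard instances replace $a_4$ by an unknown set of hub items. Every slate contains a large random subset of the hubs, which makes its rare items hard to recognize.

### B. Formal setting

We use the model of [1] with one segment, empty histories, no linked users and Recall@$k$. Each of $n$ users bought one item, and item $j$ has exact count $c_j$. Ranker $A$ gives user $i$ a slate $A_i$ of $k$ items. Ranker $B$ gives everyone the same slate, so the counts determine its number of hits $b$. Slates may be padded with unsold items.

**The sharp endpoint.** Form a bipartite graph with the $n$ users on one side and the $n$ purchases on the other. Join user $i$ to every purchase of an item in $A_i$, and let $\nu$ be the maximum matching size. The hits in any assignment of purchases to users form a matching, and every matching extends to an assignment. The largest possible recall difference is therefore

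$$U=(\nu-b)/n .$$

The counts prove that $B$ is better exactly when $U<0$.

**Streaming model.** The algorithm knows the counts. In each of $p$ passes it sees the slates one at a time. Their order may be fixed or random, but is independent of their contents. The algorithm may compute anything from the current slate, its position in the stream and a freely accessible random string. It carries $S\ge1$ bits from one slate to the next. An algorithm for insertion-only edge streams is a special case.

**Approximation.** An $\alpha$-approximation returns, on every input, a value in $[\nu,\alpha\nu]$ with probability at least $2/3$. This probability includes the order when the order is random.

## III. High-Order Differences for Set Intersection

This section proves the communication inequality. We first express a $t$-th difference as a product of two Fourier coefficients. We then bound that product by tracking the order in which the conversation becomes sensitive to the players' shared elements.

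### A. The two-party problem

Fix integers $t\ge1$, $\ell\ge2$ and $M\ge t$, and a set $\Omega$ of $w=2t(\ell-1)+M$ elements. For $0\le z\le M$, assign the following roles to the elements uniformly at random. Then draw the bits of different elements independently.

| Role | Number of elements | Alice's bit $x$ | Bob's bit $y$ |
|---|---|---|---|
| Alice only | $t(\ell-1)$ | fair | $0$ |
| Bob only | $t(\ell-1)$ | $0$ | fair |
| Shared, on | $z$ | fair | $x$ |
| Shared, off | $M-z$ | fair | $1-x$ |

Alice receives the set $X$ of elements with $x=1$, and Bob receives the set $Y$ of elements with $y=1$. Neither sees the roles. The law of $Y$ does not depend on $z$, and $|X\cap Y|$ is $\mathrm{Binomial}(z,1/2)$.

Take a randomized protocol that exchanges at most $\kappa$ bits in any number of rounds, with the last bit giving the answer. Let $F(z)$ be its acceptance probability, and write

$$\Delta F(z)=F(z+1)-F(z),\qquad h=\kappa+t\log_2\ell .$$

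Fix $z\le M-t$. Single out $t$ shared elements $e_1,\dots,e_t$, and let exactly $z$ of the other shared elements be on. Randomly divide the unshared elements into $t$ groups, each with $\ell-1$ Alice-only and $\ell-1$ Bob-only elements. Add $e_r$ to group $r$ to obtain a block $\Omega_r$.

Condition on the blocks as sets, on all roles and bits outside them, and on all coins of the protocol. The protocol is now deterministic, and we pad its transcripts to exactly $\kappa$ bits. The estimates below hold for every such conditioning.

The remaining roles form a random *layout* $\mathcal L$. Independently for each $r$, it gives a uniformly random pair of $\ell$-element sets with

$$\Omega_r^A\cup\Omega_r^B=\Omega_r,\qquad \Omega_r^A\cap\Omega_r^B=\{e_r\}.$$

Alice has fair bits on $\Omega_r^A\setminus\{e_r\}$, and Bob has fair bits on $\Omega_r^B\setminus\{e_r\}$. Let $u,v\in\{0,1\}^t$ be their respective bits at $e_1,\dots,e_t$.

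The inputs producing a transcript prefix $\pi$ form a rectangle $\mathcal X_\pi\times\mathcal Y_\pi$. Each new bit changes only the speaker's side. Define

$$f_\pi(u)=\Pr[X\in\mathcal X_\pi\mid\mathcal L,u],\qquad
g_\pi(v)=\Pr[Y\in\mathcal Y_\pi\mid\mathcal L,v].$$

Given $\mathcal L,u,v$, the prefix has probability $f_\pi(u)g_\pi(v)$.

We use the Fourier coefficients $\hat f(T)=\mathbb E_u[f(u)(-1)^{\sum_{r\in T}u_r}]$, with $u$ uniform. The difference $\Delta^tF(z)$ is the alternating sum over the on/off states of $e_1,\dots,e_t$. Since $e_r$ is off exactly when $u_r\ne v_r$, a complete accepting transcript contributes

$$\mathbb E_u\sum_v(-1)^{|u|+|v|}f_\pi(u)g_\pi(v)=2^t\hat f_\pi([t])\,\hat g_\pi([t]).$$

It therefore suffices to bound

$$2^t\,\mathbb E_{\mathcal L}\sum_{|\pi|=\kappa}\bigl|\hat f_\pi([t])\,\hat g_\pi([t])\bigr|. \tag{1}$$

We need one standard tool. Bonami's inequality [3] states that a real function $\phi$ on a Boolean cube satisfies $\sum_J\rho^{|J|}\hat\phi(J)^2\le\|\phi\|_{1+\rho}^2$ for $0\le\rho\le1$. If $0\le\phi\le1$ and $\phi$ has mean $\mu\ge2^{-h}$, the right side is at most $\mu^{2/(1+\rho)}\le\mu^{2-2\rho}$. Taking $\rho=1/h$ gives

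$$\sum_{|J|=d}\hat\phi(J)^2\le4h^d\mu^2. \tag{2}$$

### B. Scripts

Suppose $u_r$ is fair and $v_r=0$. Alice then has fair bits throughout $\Omega_r^A$, and Bob has fair bits throughout $\Omega_r\setminus\Omega_r^A$. Given $\Omega_r^A$, the inputs say nothing about which of its elements is $e_r$. The next definition lets us apply this symmetry to several groups of blocks in turn.

A *script* consists of:

- an ordered partition $[t]=T_1\sqcup\dots\sqcup T_{m+1}$, with $m\ge0$, in which only the last part may be empty;
- an owner, Alice or Bob, for each part;
- prescribed values of $(u_r,v_r)$ for $r\in R=T_1\cup\dots\cup T_m$.

A script defines probability measures $\mathbb P_0,\dots,\mathbb P_m$. Under $\mathbb P_s$, the bits $u_r,v_r$ take their prescribed values on $T_1,\dots,T_s$. On each later part, the owner's bits are independent and fair, and the other player's bits are zero. The layout and the unshared bits keep their usual law. Given $\mathcal L$, the two inputs are independent under every $\mathbb P_s$.

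If Alice owns $T_s$, define her bias at a prefix $\pi$ by

$$\beta_s(\pi)=\mathbb E_{s-1}\Bigl[(-1)^{\sum_{r\in T_s}u_r}\Bigm|\mathcal L,\ X\in\mathcal X_\pi\Bigr].$$

Set it to zero if the conditioning event is null. If Bob owns $T_s$, use $v$ and $\mathcal Y_\pi$ instead.

Put $\Lambda=4t$. For $s\le m$, a prefix $\pi$ *triggers stage $s$* if

$$|\beta_s(\pi)|\ge\tfrac12\Lambda^{-|T_s|}
\quad\text{and}\quad
\mathbb P_s(\pi\mid\mathcal L)\le2^{|T_s|+1}\,\mathbb P_{s-1}(\pi\mid\mathcal L). \tag{3}$$

Let $\Pi$ be the complete transcript, and set $\sigma_0=0$. Let $\sigma_s$ be the first time at or after $\sigma_{s-1}$ when the prefix of $\Pi$ triggers stage $s$, or $\infty$ if there is none. The events $E_s=\{\sigma_s\le\kappa\}$ are nested and are determined by $(\mathcal L,\Pi)$.

**Lemma 1 (Weight of a script).** *With $\xi=80\Lambda^2h/\ell$, every script satisfies*

$$\mathbb E_m\bigl[1_{E_m}\,\beta_{m+1}(\Pi)^2\bigr]\le\xi^t .$$

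*Proof.* Write $p_s=\mathbb P_s(E_s)$, so $p_0=1$. We first show that, for $1\le s\le m+1$ and $d=|T_s|\ge1$,

$$\mathbb E_{s-1}\bigl[1_{E_{s-1}}\beta_s(\Pi)^2\bigr]\le4(h/\ell)^d\,p_{s-1}+\ell^{-t}. \tag{4}$$

By symmetry, assume that Alice owns $T_s$. Let $\mathcal L'$ record only $\Omega_r^A$ for $r\in T_s$, together with the full layout of the other blocks.

Under each of $\mathbb P_0,\dots,\mathbb P_{s-1}$, the conditional law of the inputs depends on the layout only through $\mathcal L'$. So both conditions in (3), for every stage before $s$, depend only on $\mathcal L'$ and the prefix. Hence $E_{s-1}$ is determined by $(\mathcal L',\Pi)$. Moreover, under $\mathbb P_{s-1}$ and given $(\mathcal L',\Pi)$, the tuple $(e_r)_{r\in T_s}$ is uniform on $\prod_{r\in T_s}\Omega_r^A$.

Fix $\mathcal L'$ and a complete transcript $\pi$. Let $\phi$ be the $\mathbb P_{s-1}$-probability that $X\in\mathcal X_\pi$, as a function of Alice's bits on $\bigcup_{r\in T_s}\Omega_r^A$. Let $\mu$ be its mean. When $\mu>0$,

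$$\beta_s(\pi)=\hat\phi(\{e_r:r\in T_s\})/\mu .$$

If $\mu\ge2^{-h}$, inequality (2) bounds the average of $\beta_s(\pi)^2$ over the $\ell^d$ tuples by $4(h/\ell)^d$. Given $\mathcal L'$, the transcript has probability at most $\mu$. Transcripts with $\mu<2^{-h}$ therefore have total probability at most $2^{\kappa-h}=\ell^{-t}$. Since $|\beta_s|\le1$, this proves (4).

Now let $s\le m$. Summing the second condition in (3) over the prefixes at which $\sigma_s$ stops gives

$$p_s\le2^{d+1}\,\mathbb P_{s-1}(E_s).$$

Under $\mathbb P_{s-1}$, the value $\beta_s(\pi)$ is the conditional mean of $\beta_s(\Pi)$ given the layout and the prefix $\pi$. The first condition in (3) and Jensen's inequality at each stopping prefix give

$$\mathbb P_{s-1}(E_s)\le4\Lambda^{2d}\,\mathbb E_{s-1}\bigl[1_{E_s}\beta_s(\Pi)^2\bigr].$$

Assume inductively that $p_{s-1}\le\xi^D$, where $D=|T_1|+\dots+|T_{s-1}|$. We have $h\ge1$, $\xi\ge1/\ell$ and $D+d\le t$, so the right side of (4) is at most $5(h/\ell)^d\xi^D$. Using $E_s\subseteq E_{s-1}$, we obtain

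$$p_s\le40\cdot2^d\Lambda^{2d}(h/\ell)^d\xi^D\le\xi^{D+d}.$$

Thus $p_m\le\xi^{|R|}$. If $T_{m+1}$ is empty, the lemma follows. Otherwise apply (4) once more with $s=m+1$. ∎

### C. Covering a transcript by scripts

**Lemma 2 (Decomposition).** *For every layout and complete transcript $\pi$,*

$$\bigl|\hat f_\pi([t])\,\hat g_\pi([t])\bigr|
\le\sum_{\text{scripts}}4^{-|R|}\,1_{E_m}\,\mathbb P_m(\pi\mid\mathcal L)\,\beta_{m+1}(\pi)^2 .$$

*Proof.* Call a nonnegative function *flat* if its maximum is at most twice its minimum. Restrictions of a flat function are flat.

We build a decision tree on $(u,v)$ while reading the prefixes of $\pi$. Each branch has a set $V\subseteq[t]$ of free indices and fixes $(u_r,v_r)$ outside $V$. Let $f$ and $g$ be the two functions for the current prefix, restricted to these fixed values. We make both flat before reading the next bit. Initially $V=[t]$ and $f=g=1$.

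Suppose Alice sends the next bit; Bob's case is symmetric. Then $g$ is unchanged. While $f$ is not flat, choose $T\subseteq V$ maximizing $\Lambda^{|T|}|\hat f(T)|$. Record $T$ as the next part, with owner Alice. Branch on all $4^{|T|}$ values of $(u_T,v_T)$, and remove $T$ from $V$.

To analyze this step, let $\lambda>0$ be the maximum. Then

$$|\hat f(J)|\le\lambda\Lambda^{-|J|}\quad(J\subseteq V),
\qquad
\sum_{\emptyset\ne J\subseteq V}\Lambda^{-|J|}\le e^{1/4}-1<0.3. \tag{5}$$

If $T$ were empty, $f$ would lie between $0.7\lambda$ and $1.3\lambda$ and would be flat. So $T$ is nonempty, and the loop terminates.

Suppose $T$ is the $s$-th part recorded. We claim that the current prefix triggers stage $s$ of every script extending the branch. Let $Z\subseteq V\setminus T$ be the union of the later parts owned by Bob. Under $\mathbb P_{s-1}$, the vector $u$ is zero on $Z$ and uniform on $V\setminus Z$. By (5),

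$$|\beta_s|=\frac{\bigl|\sum_{J\subseteq Z}\hat f(T\cup J)\bigr|}{\sum_{J\subseteq Z}\hat f(J)}
\ge\frac{0.7\lambda\Lambda^{-|T|}}{1.3\lambda}\ge\tfrac12\Lambda^{-|T|}.$$

The denominator is positive because $f\ge0$ makes it at least the numerator.

For the second condition in (3), the probability of the prefix is an average of $f$ times an average of $g$. Passing from $\mathbb P_{s-1}$ to $\mathbb P_s$ fixes $|T|$ fair bits of Alice. This multiplies the average of $f$ by at most $2^{|T|}$. The average of $g$ grows by a factor of at most two, because $g$ is flat. This proves the claim.

Each leaf gives two scripts, by taking $T_{m+1}=V$ with either owner. Their stages are triggered in order, so $E_m$ holds for both. Different leaves give different scripts.

The leaves partition the cube of pairs $(u,v)$. With $f,g$ now denoting the final restrictions at a leaf,

$$\hat f_\pi([t])\,\hat g_\pi([t])=\sum_{\text{leaves}}\pm\,4^{-|R|}\hat f(V)\hat g(V).$$

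Write $\bar f,\bar g$ for their means. A leaf contributes zero if either mean vanishes. Otherwise flatness gives $\bar f\le2f(0)$ and $\bar g\le2g(0)$, so

$$|\hat f(V)\hat g(V)|
\le\frac{\bar f\bar g}{2}\left(\frac{\hat f(V)^2}{\bar f^{\,2}}+\frac{\hat g(V)^2}{\bar g^{\,2}}\right)
\le\bar f\,g(0)\,\frac{\hat f(V)^2}{\bar f^{\,2}}+f(0)\,\bar g\,\frac{\hat g(V)^2}{\bar g^{\,2}}.$$

The last two terms equal $\mathbb P_m(\pi\mid\mathcal L)\beta_{m+1}(\pi)^2$ for the two scripts of the leaf. ∎

**Theorem 1 (High-order differences).** *For the distribution of Section III-A, every randomized $\kappa$-bit protocol and every $0\le z\le M-t$ satisfy*

$$|\Delta^tF(z)|\le\left(\frac{2^{15}\,t^3\,(\kappa+t\log_2\ell)}{\ell}\right)^{t}.$$

*Proof.* To specify a partition with owners, label each index by its owner and by its part, which is a number in $[t]$ or "last". Then choose the owner of the last part if it is empty. There are at most $2(2t+2)^t\le2(4t)^t$ choices. The $4^{|R|}$ choices of prescribed values cancel the weight in Lemma 2. By Lemmas 1 and 2, expression (1) is at most

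$$2^t\cdot2(4t)^t\xi^t=2\,(10240\,t^3h/\ell)^t\le(2^{15}t^3h/\ell)^t .$$

Averaging over the conditioning completes the proof. ∎

## IV. Memory Bounds for the Sharp Endpoint

### A. A baseline without the joint assignment

Let $d_j$ be the number of slates of $A$ that contain item $j$. In our setting, the item-only bound of [1] replaces $\nu$ by $I=\sum_j\min(c_j,d_j)$.

**Proposition 1 (Item-only bound).** *We have $\nu\le I\le k\nu$. Consequently one pass and $O(\log n)$ bits suffice for an $O(k)$-approximation.*

*Proof.* A matching uses at most $\min(c_j,d_j)$ purchases of $j$, so $\nu\le I$. Conversely, give $\min(c_j,d_j)$ purchases of each item $j$ to distinct users who were shown it. Each user receives at most $k$ purchases. Keeping one per recipient leaves a matching of size at least $I/k$.

For the algorithm, map each occurrence of a sold item to an independent uniformly random purchase of that item. The number of distinct purchases selected is at most $I$, and its mean is at least $(1-1/e)I$. By Markov's inequality applied to the shortfall, it is at least $I/10$ with probability above $1/2$. Run five independent copies and take the largest value. Each distinct count can be estimated within a constant factor, with probability $0.99$, in $O(\log n)$ bits [4]. Rescaling the result gives the approximation. ∎

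### B. Spread and concentrated slates

The next proposition supplies the two ways of distributing rare items. Its construction follows Špalek's dual polynomial for OR [5].

**Proposition 2 (Matching moments).** *Let $t,Q\ge2$ be integers and $M=Qt^2$. There are distributions $\mu_0,\mu_1$ on $\{0,\dots,M\}$ with $\mu_0(z>0)\le7/Q$ and $\mu_1(z>0)=1$ such that every real function $F$ satisfies*

$$|\mathbb E_{\mu_1}F-\mathbb E_{\mu_0}F|\le2(eQt)^t\max_{0\le z\le M-t}|\Delta^tF(z)| .$$

*Proof.* Put $d=t-1$ and interpolate at the $t$ nodes $1,Q,4Q,\dots,d^2Q$. Lagrange's formula gives weights $\omega_z$ with $P(0)=\sum_z\omega_zP(z)$ for every polynomial $P$ of degree below $t$. We have $\omega_1>0$, and

$$|\omega_{Qs^2}|=\frac1{Qs^2-1}\prod_{\substack{1\le r\le d\\ r\ne s}}\frac{r^2}{|r^2-s^2|}
=\frac1{Qs^2-1}\cdot\frac{2(d!)^2}{(d-s)!\,(d+s)!}\le\frac4{Qs^2}.$$

These bounds sum to less than $7/Q$. The signed measure $\sum_z\omega_z\delta_z-\delta_0$ annihilates polynomials of degree below $t$. Its positive and negative parts therefore have equal mass, which is at least one. Normalize them to obtain $\mu_1$ and $\mu_0$, respectively. They have the stated probabilities and the same moments of order below $t$.

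Let $P$ be the polynomial of degree below $t$ that agrees with $F$ at $0,\dots,t-1$. Summing differences $t$ times gives $|F(z)-P(z)|\le\binom zt\max|\Delta^tF|$. Finally, $\binom Mt\le(eM/t)^t=(eQt)^t$. ∎

### C. The lower bound

**Theorem 2 (Memory lower bound).** *There is an absolute constant $K$ with the following property. Let $n\ge2$, $k\ge1$ and $\alpha\ge1$, and let $n$ known items each have count one. Suppose a $p$-pass, $S$-bit algorithm in the model of Section II-B distinguishes*

$$\nu\ge n/10\qquad\text{from}\qquad\nu\le n/(20\alpha)$$

*with probability at least $2/3$ on every such log of length-$k$ slates. Then*

$$pS\ \ge\ \frac{\min\{k/\alpha,\ n/\alpha^2\}}{K\log^5n}-K\log^2n. \tag{6}$$

*In particular, (6) holds for every $\alpha$-approximation.*

*Proof.* Set

$$t=\lceil\log_2n\rceil+5,\qquad Q=\lceil28000\alpha\rceil,\qquad M=Qt^2,\qquad W=\min\{k,\ n/(40\alpha)\}.$$

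If $W<2M$, the numerator in (6) is $O(t^2)$, and the claim is trivial for large $K$. Otherwise put $\ell=\lfloor W/(4t)\rfloor$. Then $\ell\ge2$ and $w=2t(\ell-1)+M\le W$.

*The two logs.* Choose $\Omega$ as a uniformly random $w$-element subset of the sold items $[n]$. Draw $(X,Y)$ as in Section III-A with parameter $z$, and call $H=\Omega\setminus Y$ the set of hubs. Let $\mathcal D_z$ be the law of $(X,H)$. It is invariant under permutations of $[n]$, and the marginal law of $H$ does not depend on $z$. Also,

$$X\setminus H=X\cap Y,\qquad |X|\le k,\qquad |H|\le n/(40\alpha).$$

To generate log $\theta\in\{0,1\}$, draw one hub set $H$. Each user independently draws $z$ from the distribution $\mu_\theta$ of Proposition 2, and then draws a slate from $\mathcal D_z$ conditioned on $H$. Pad each slate to length $k$ with unsold items by a fixed rule.

*Matching size in log 0.* A user with $z=0$ is adjacent only to hubs. The hubs and the users with $z>0$ therefore cover all edges. The expected number of such users is at most $7n/Q\le n/(4000\alpha)$. By Markov's inequality, $\nu\le n/(20\alpha)$ with probability at least $0.99$.

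*Matching size in log 1.* Let $w'=t(\ell-1)+M$. Bob has $w'$ independent fair bits, so $|Y|=w-|H|$ is at least $w'/4$ except with probability at most $e^{-w'/8}$. Fix such an $H$.

By permutation invariance, $\Pr[X\not\subseteq H\mid H]$ depends on $H$ only through its size. Given $|Y|$, a designated shared element lies in $Y$ with probability $|Y|/w'\ge1/4$. Every user has an element that is on. Hence each user has a sold item outside $H$ with probability at least $1/4$.

Let every such user select one of these items uniformly. Given $H$, users act independently, and a selected item is uniform on $[n]\setminus H$. The number of distinct selections is at most $\nu$. Its mean is at least

$$\tfrac{39}{40}\,n\,(1-e^{-1/4})\ge0.21n .$$

One user changes this number by at most one. The bounded-differences inequality shows that it falls below $n/10$ with probability at most $e^{-n/50}$. Since $n$ and $w'$ both exceed $28000$, we have $\nu\ge n/10$ with probability at least $0.99$.

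Let the algorithm accept when it reports a large matching. Its acceptance probabilities on the two logs differ by more than $0.3$.

*Changing one user.* In hybrid $i$, the first $i$ users draw $z$ from $\mu_1$ and the others draw it from $\mu_0$. Hybrids $i-1$ and $i$ differ only in user $i$.

Give Alice that user's set $X$, and give Bob the hub set $H$. Using independent coins, Bob generates all other slates from their conditional laws given $H$. The stream order and the algorithm's random string are public. In each pass, Bob runs the algorithm until user $i$ and sends its state to Alice. She processes her slate and returns the state. Bob finally announces the answer.

This protocol uses $\kappa=2pS+1$ bits. Let $F_i(z)$ be its acceptance probability when $(X,H)\sim\mathcal D_z$. For each fixed $\Omega$ it is a protocol on $(X,Y)$, so Theorem 1 applies to $F_i$ after averaging over $\Omega$. The two hybrids have acceptance probabilities $\mathbb E_{\mu_0}F_i$ and $\mathbb E_{\mu_1}F_i$.

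Apply Proposition 2 and sum over the $n$ users. With $h=\kappa+t\log_2\ell$,

$$0.3<2n\left(\frac{2^{15}e\,Q\,t^4\,h}{\ell}\right)^t .$$

Since $2n\cdot2^{-t}\le1/16$, the expression in parentheses exceeds $1/2$. Therefore

$$2pS+1+t^2\ \ge\ h\ >\ \frac{\ell}{2^{16}eQt^4}\ \ge\ \frac{W}{2^{19}eQt^5}.$$

Substituting the values of $W$, $Q$ and $t$ gives (6). An $\alpha$-approximation distinguishes the two cases by comparing its output with $n/10$. ∎

### D. Consequences

**Corollary 1 (Matching size in graph streams).** *Let $2\le\alpha\le\sqrt n$. With at most polylogarithmically many passes, the randomized space complexity of $\alpha$-approximating maximum matching size in adversarially ordered, insertion-only streams of $n$-vertex graphs is $\tilde\Theta(n/\alpha^2)$. The lower bound holds for bipartite graphs, and also for minimum vertex cover size.*

*Proof.* Apply Theorem 2 with $\lfloor n/2\rfloor$ users and $k=\lfloor n/2\rfloor$, listing each user's edges consecutively. The additive term in (6) is absorbed by the polylogarithmic factor because $S\ge1$. König's theorem gives the statement for vertex cover.

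For the upper bound, Assadi, Khanna and Li [2] give a randomized one-pass $O(\alpha)$-approximation using $\tilde O(n/\alpha^2)$ bits. Rescaling covers all $\alpha$ above an absolute constant. Greedy matching covers the remaining $\alpha\ge2$. ∎

**Corollary 2 (Ranker comparisons).** *In the model of Section II-B:*

*(a) For $k\le\sqrt n$, any algorithm with polylogarithmic memory and passes has worst-case approximation factor at least $k/\mathrm{polylog}(n)$. Thus Proposition 1 is optimal up to a polylogarithmic factor in this range.*

*(b) Suppose a procedure, with probability at least $2/3$, declares $B$ better whenever $U\le-1/50$ and refrains whenever $U\ge1/50$. On cohorts of $n+\lceil n/20\rceil$ users, it needs $pS=\tilde\Omega(\min\{k,n\})$.*

*Proof.* For (a), we may assume $\alpha\le k$. Then the minimum in (6) is $k/\alpha$, and the claim follows.

For (b), take the problem of Theorem 2 with $\alpha=5$ and $n\ge1000$. Add a bestseller with count $b=\lceil n/20\rceil$, and add $b$ users whose $A$-slates contain only unsold items. Let the bestseller be the only sold item on $B$'s slate. Then $U=(\nu-b)/(n+b)$. This is at least $1/50$ when $\nu\ge n/10$, and at most $-1/50$ when $\nu\le n/100$. The added slates are fixed and can be simulated at no cost, so the procedure solves the problem of Theorem 2. ∎

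## V. Related Work

**Bounds from unlinked counts.** The transportation formulation and the item-only relaxation are due to Xu, Wang and Zhou [1]. Their reduced network solves the joint problem with the slates held in memory. We study what can be computed without retaining them.

**Matching size in streams.** The closest work is that of Assadi, Khanna and Li [2]. Besides the algorithm used above, they prove an $\Omega(n/\alpha^2)$ lower bound for one-pass streams *with deletions*. Without deletions, Esfandiari et al. [6] prove an $\Omega(\sqrt n)$ bound for factors below $3/2$. Bury and Schwiegelshohn [7] prove an $n^{1-O(\varepsilon)}$ bound for factor $1+\varepsilon$, which [2] strengthens for dense graphs. The multi-pass bounds of [8], [9] also concern factors near one. Assadi, Jiang and Xiang [10] show that greedy is optimal for *finding* a matching in one semi-streaming pass. Their task requires outputting edges, whereas ours requires only a number.

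**Sparse graphs and random order.** Polylogarithmic space suffices for a factor linear in the arboricity [11], [12]. Our hard graphs have arboricity at most $k$, so this dependence is necessary up to polylogarithmic factors for arboricity up to $\sqrt n$. When *edges* arrive in random order, polylogarithmic space gives a polylogarithmic factor [13], [14]. Theorem 2 shows that randomly ordering whole neighborhoods gives no such guarantee.

**Sources of the proof ideas.** Hiding important edges among edges to a small cover appears in the lower bounds of Parnas and Ron [15] and in [2]. Moment matching for distinct-element problems goes back to Raskhodnikova et al. [16]. Our layout follows Razborov's disjointness argument [17]. For $t=1$, Theorem 1 corresponds, up to its logarithmic term, to the known small-advantage bounds for disjointness [18], [19]. Klauck [20] proves a strong direct product theorem with success probability $2^{-\Omega(t)}$ on $t$ instances. Our application needs the base of the exponential to shrink with the communication. The use of hypercontractivity on message sets follows Gavinsky et al. [21], and the flattening step is inspired by density restoration in lifting theorems [22].

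## VI. Discussion

**Why the exponent is two.** The hubs must number $O(n/\alpha)$, or they would support a large matching on their own. In log 0, only an $O(1/\alpha)$ fraction of users have rare items, so those users must have about $\alpha$ times as many. Theorem 1 charges roughly $pS/(n/\alpha)$ for each rare item a protocol detects. The logs stay indistinguishable while $\alpha\cdot pS/(n/\alpha)$ is small.

**Scope.** The bound is for worst-case inputs and has large constants. It says nothing about top-10 slates, and it is consistent with the good empirical behavior of the item-only bound in [1]. It applies asymptotically to long lists, such as the output of a candidate-retrieval stage. We have not determined the exact logarithmic factors, or whether $k/\alpha$ is attainable when both $k\ll n/\alpha$ and $\alpha\ll k$. For streams with deletions, the gap to the $\tilde O(n^2/\alpha^4)$ algorithm of [2] remains.

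## VII. Conclusion

The requirement that each user made one purchase is expensive to enforce from a small summary. Dropping it costs a factor of $O(k)$ and permits logarithmic memory. Reducing the factor to $\alpha$ requires the product of memory and passes to be at least $\min\{k/\alpha,n/\alpha^2\}$, up to polylogarithmic factors. For general insertion-only graph streams, this matches the known one-pass algorithm for every factor between $2$ and $\sqrt n$.
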